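# A Short Proof of the Capacity of the Dirty Paper Multiple Access Channel with Cooperative Encoders

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Khosravi-Farsani and Marvasti showed that additive Gaussian interference, known non-causally to both encoders, does not reduce the capacity region of the two-user Gaussian Multiple Access Channel (MAC) with a common message. A short proof of this theorem is given, converse included, which invokes no other coding theorem. The random code is translation invariant, and the interference adds the same constant to the decoding metric of every candidate. Hence the error probability, averaged over the code, need only be bounded at zero interference, where one Gaussian integral suffices. The interference may have any distribution, provided it is independent of the messages and the noise. The capacity region with conferencing encoders, and the known achievable regions for causally known i.i.d. Gaussian interference, also follow.**

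## I. INTRODUCTION

The two encoders of a MAC can cooperate if they share some information. In the MAC with common message (MACCM) of Slepian and Wolf [1], they share a message from the start. In the MAC with conferencing encoders (MACCE) of Willems [2], they first talk over links of finite capacity.

Costa [3] proved that Gaussian interference known non-causally to the transmitter costs nothing on the single-user Gaussian channel. His result was extended to general interference in [4], [5], and to the MAC without cooperation in [6], [7]. A lattice proof for that MAC, based on successive decoding and the existence of good lattices, appears in [8, Sec. VII].

Two earlier proofs cover cooperative encoders. Khosravi-Farsani and Marvasti [9, Th. 2] determined the capacity region of the dirty paper MACCM. They start from a binning inner bound for discrete channels, apply it to three Gaussian auxiliary variables, and evaluate it through four mutual information identities. The converse is quoted from the interference-free channel. Bross, Lapidoth and Wigger [10], [11] treated the MACCE. The scheme in [10] stacks three dirty paper codes, decodes them successively against rescaled interference, and time-shares between two decoding orders. A further lemma removes the extra rate constraints that this produces. The converse there passes through a single-letter bound and an optimization over Markov triples.

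In this paper, we prove the capacity theorem of [9] directly. The main step is an algebraic identity, (8) below, which removes the interference before any estimate is made. All the rate constraints then come from one integral. The proof needs no discrete coding theorem, joint typicality, single-user dirty paper theorem, good lattices, successive decoding or time-sharing. We recover both parts of both Gaussian theorems of [9] (Theorems 2 and 4 there). The discrete inner bounds of [9] are neither used nor reproved.

Several ingredients are borrowed. The three signal layers and their Costa coefficients are those of [9], [10]. Translation invariance plays the role that the dither plays in [5]. Poisson codebooks were studied by Anantharam and Baccelli [12], and were used in a different form for channels with state by Li and Anantharam [13]. Our decoding metric is a multiuser version of the maximum a posteriori metric of lattice Gaussian coding [14], [15]. The converse uses the conditional-mean technique of [16] and [10], applied to whole blocks. Our contribution is the combination of this metric with translation-invariant bins, and the short analysis that results.

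Section II fixes the models. Section III-A contains the main proof, Section III-B treats conferencing, and Section IV concludes.

## II. CHANNEL MODELS AND DEFINITIONS

Logarithms are natural, $\Lambda(x):=\frac12\log(1+x)$ and $\bar x:=1-x$. Signals are vectors in $\mathbb R^n$, with Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Differential entropy is denoted by $h$.

*Definition:* Over a block of length $n$, the channel and the power constraints are

$$Y=X_1+X_2+S+Z,\qquad \mathbb E|X_i|^2\le nP_i,\quad i=1,2, \tag{1}$$

where $Z\sim\mathcal N(0,NI_n)$ and $P_1,P_2,N>0$. The messages, the interference $S$ and the noise $Z$ are mutually independent. The decoder observes only $Y$. The model of [9] has $S\sim\mathcal N(0,P_SI_n)$; we need this assumption only in the causal case.

*A) The MACCM:* The messages are $W=(W_0,W_1,W_2)$, with $W_k$ uniform on a set of size $\lfloor e^{nR_k}\rfloor$. In the non-causal case, $X_i$ is a function of $(W_0,W_i,S)$. In the causal case, its $t$-th coordinate may depend on $S$ only through $S_1,\dots,S_t$. Rates are achievable if there are codes whose average error probability tends to zero as $n\to\infty$. The capacity region is the closure of the set of achievable rates.

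*B) The MACCE:* The messages are $W=(W_1,W_2)$. Before transmission, the encoders exchange symbols in rounds. Each symbol is a function of the sender's message and of the symbols it received earlier. The string sent by encoder 1 takes at most $e^{nC_{12}}$ values, and the string sent by encoder 2 at most $e^{nC_{21}}$ values. Encoder $i$ then forms $X_i$ from $W_i$, the string it received, and $S$, non-causally or causally as above.

*Poisson processes:* We use the following textbook properties [17] of a Poisson process $\mathcal B$ of constant intensity $\lambda>0$ in $\mathbb R^n$.

- **(P1)** It is almost surely nonempty and locally finite. Its law is invariant under translations and rotations.
- **(P2)** For measurable $f\ge0$, $\ \mathbb E\sum_{v\in\mathcal B}f(v)=\lambda\int f$.
- **(P3)** Its point $V$ nearest to the origin is almost surely unique, and $\Pr(|V|>r)=\exp(-\lambda\operatorname{vol}\{|v|\le r\})$. Given $V$, the other points form a Poisson process of intensity $\lambda$ on $\{|v|>|V|\}$.

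## III. MAIN RESULTS

### III-A) The MACCM

Let $\mathcal R(P_1,P_2,N)$ denote the compact set

$$\bigcup_{0\le\beta_1,\beta_2\le1}\left\{\begin{array}{l}
R_0,R_1,R_2\ge0\\[2pt]
R_i\le\Lambda(\beta_iP_i/N),\quad i=1,2\\[2pt]
R_1+R_2\le\Lambda\big((\beta_1P_1+\beta_2P_2)/N\big)\\[2pt]
R_0+R_1+R_2\le\Lambda\Big(\big(P_1+P_2+2\sqrt{\bar\beta_1\bar\beta_2P_1P_2}\,\big)/N\Big)
\end{array}\right\}. \tag{2}$$

***Theorem 1 (Gaussian MACCM; [9, Th. 2]):*** For the channel (1):

**I)** If both encoders know $S$ non-causally, then the capacity region is $\mathcal R(P_1,P_2,N)$, whatever the distribution of $S$.

**II)** Suppose that $S\sim\mathcal N(0,P_SI_n)$ is known causally to both encoders. For real $\alpha_1,\alpha_2$ with $\alpha_i^2P_S\le P_i$, put

$$\tilde P_i:=P_i-\alpha_i^2P_S,\qquad \tilde N:=N+(1-\alpha_1-\alpha_2)^2P_S. \tag{3}$$

Then the capacity region contains $\mathcal R(\tilde P_1,\tilde P_2,\tilde N)$.

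***Remark:*** Part I includes the case $S=0$. Thus the interference-free capacity region is also proved here, rather than assumed.

***Proof of Theorem 1:***

*Part I, achievability)* Take a triple in (2) and multiply it by $1-\epsilon$, where $0<\epsilon<1$. It suffices to achieve the reduced triple, which we again call $(R_0,R_1,R_2)$.

Choose $a_i>0$ close to $\sqrt{\bar\beta_iP_i}$ and $p_i>0$ close to $\beta_iP_i$, with $a_i^2+p_i<P_i$ for $i=1,2$. Put $p_0:=(a_1+a_2)^2$. For nonempty $A\subseteq\{0,1,2\}$, define

$$p_A:=\sum_{k\in A}p_k,\qquad 
\rho_A:=\begin{cases}R_0+R_1+R_2,&A=\{0,1,2\},\\ \sum_{k\in A\setminus\{0\}}R_k,&\text{otherwise.}\end{cases}$$

By (2) and continuity, the choice can be made so that

$$\rho_A<\Lambda(p_A/N)\qquad\text{for every nonempty }A. \tag{4}$$

*Step 1: The code.* Give a message triple $w$ the three labels

$$m_0(w)=w_0,\qquad m_1(w)=(w_0,w_1),\qquad m_2(w)=(w_0,w_2).$$

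For each layer $k\in\{0,1,2\}$ and each label $m$ of that layer, draw an independent Poisson process $\mathcal B_k(m)$ in $\mathbb R^n$, called a bin, of intensity

$$\lambda_k:=(2\pi e\,p_k)^{-n/2}.$$

Put $T:=p_0+p_1+p_2+N$ and $\theta:=S/T$. Let $U_k$ be the point of $\mathcal B_k(m_k(W))$ nearest to $p_k\theta$, and let $V_k:=U_k-p_k\theta$. Encoder $i$ can compute $V_0$ and $V_i$, and it sends

$$X_i=\frac{a_i}{a_1+a_2}\,V_0+V_i. \tag{5}$$

The output is therefore

$$Y=Y^\circ+T\theta,\qquad Y^\circ:=V_0+V_1+V_2+Z. \tag{6}$$

A *candidate* is a message triple $w$ together with points $u_k\in\mathcal B_k(m_k(w))$, $k=0,1,2$. The decoder outputs the messages of a candidate that minimizes

$$D_Y(u):=\sum_{k=0}^2\frac{|u_k|^2}{p_k}+\frac{|Y-u_0-u_1-u_2|^2}{N}. \tag{7}$$

The minimum exists because the bins are locally finite. All ties are broken lexicographically.

Let $F$ be the event that $|X_i|^2>nP_i$ for some $i$, or that a candidate other than $(W,U)$ has metric at most $D_Y(U)$. It suffices to show that $\Pr(F)\to0$. Indeed, we may then fix bins for which the probability of $F$ is at most its average, and let an encoder send $0$ whenever (5) exceeds its power limit. The resulting deterministic code always satisfies $|X_i|^2\le nP_i$, and it decodes correctly outside $F$.

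*Step 2: The interference drops out.* Write $u_k=v_k+p_k\theta$. By (6),

$$Y-\sum_ku_k=Y^\circ-\sum_kv_k+N\theta.$$

Expand the squares in (7). The terms $2\langle\theta,v_k\rangle$ cancel, leaving

$$\boxed{\,D_Y(u)=D_{Y^\circ}(v)+2\langle\theta,Y^\circ\rangle+T|\theta|^2.\,} \tag{8}$$

The last two terms are the same for all candidates. Moreover, $V_k$ is the point of $\mathcal B_k(m_k(W))-p_k\theta$ nearest to the origin. Hence $F$ occurs with interference $S$ and bins $\mathcal B_k(m)$ exactly when it occurs with interference $0$ and bins $\mathcal B_k(m)-p_k\theta$.

For each fixed value of $S$, these two families of bins have the same law, by (P1). So $\Pr(F\mid S=s)$ does not depend on $s$. From now on we take $S=0$ and fix the transmitted messages $w$.

*Step 3: Norms.* By Stirling's formula, a ball of radius $\sqrt{nt}$ has volume $(2\pi et)^{n/2}e^{o(n)}$. Thus (P3) gives, for $t>0$,

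$$\Pr\big(|V_k|^2>nt\big)=\exp\big(-(t/p_k)^{n/2}e^{o(n)}\big),$$

so $|V_k|^2/n\to p_k$ in probability. Also $|Z|^2/n\to N$ in probability. The vectors $V_0,V_1,V_2,Z$ are independent and rotation invariant, so the cosine of the angle between any two has mean square $1/n$. Putting $Y_A:=Z+\sum_{k\in A}V_k$, we obtain, in probability,

$$|X_i|^2/n\to a_i^2+p_i<P_i,\qquad |Y_A|^2/n\to N+p_A. \tag{9}$$

In particular, the probability of exceeding a power limit tends to zero.

*Step 4: One integral.* The *type* of a candidate $(w',v)\ne(w,V)$ is the nonempty set

$$A:=\{k:\ (m_k(w'),v_k)\ne(m_k(w),V_k)\}.$$

Fix $A$. If $A\neq\{0,1,2\}$, then $w_0'=w_0$, because every label contains the common message. Also $w'_i=w_i$ for $i\in\{1,2\}\setminus A$. So in every case at most $e^{n\rho_A}$ triples $w'$ are possible.

For a candidate of type $A$ we have $D_Y(v)-D_Y(V)=Q(v)-Q(V)$, where

$$Q(v):=\sum_{k\in A}\frac{|v_k|^2}{p_k}+\frac{\big|Y_A-\sum_{k\in A}v_k\big|^2}{N}.$$

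Condition on $V_0,V_1,V_2,Z$, and let $\pi_A$ be the conditional probability that some candidate of type $A$ has $Q(v)\le Q(V)$. For fixed $w'$ and $k\in A$, the point $v_k$ ranges either over an unused bin or over the used bin with $V_k$ deleted. These sets are conditionally independent for different $k$. By (P3), each is a Poisson process of intensity at most $\lambda_k$. The union bound, (P2) and the inequality $\mathbf 1\{x\ge0\}\le e^{x/2}$ give

$$\pi_A\le e^{n\rho_A}\,e^{Q(V)/2}\int e^{-Q(v)/2}\prod_{k\in A}\lambda_k\,dv_k. \tag{10}$$

Up to normalization, this integral is the convolution of Gaussian densities with variances $p_k$ $(k\in A)$ and $N$, evaluated at $Y_A$. Since variances add and $\lambda_k(2\pi p_k)^{n/2}=e^{-n/2}$, it equals

$$e^{-n|A|/2}\Big(\frac{N}{N+p_A}\Big)^{n/2}\exp\Big(-\frac{|Y_A|^2}{2(N+p_A)}\Big).$$

Therefore

$$\pi_A\le\exp\Big(n\big[\rho_A-\Lambda(p_A/N)+\tfrac12\Delta_A\big]\Big), \tag{11}$$

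where

$$\Delta_A:=\sum_{k\in A}\Big(\frac{|V_k|^2}{np_k}-1\Big)+\frac{|Z|^2}{nN}-\frac{|Y_A|^2}{n(N+p_A)}.$$

By Step 3, $\Delta_A\to0$ in probability. By (4) and (11), $\pi_A\to0$ in probability, and hence $\mathbb E\pi_A\to0$ because $\pi_A\le1$. Summing over $A$ and using (9) gives $\Pr(F)\to0$. This proves achievability.

*Part I, converse)* We state the estimate in a form that also covers conferencing. For nonempty $J\subseteq\{1,2\}$, write $W_J=(W_i)_{i\in J}$ and $J^c=\{1,2\}\setminus J$.

*Lemma 1:* Let $G=(K,S)$, where $K$ is a function of the messages. Suppose that $W_1$ and $W_2$ are independent given $G$, and that each $X_i$ is a function of $(W_i,G)$ obeying (1). Then there are $\beta_1,\beta_2\in[0,1]$ such that, for every nonempty $J$,

$$I(W_J;Y\mid W_{J^c},G)\le n\Lambda\Big(\sum_{i\in J}\beta_iP_i/N\Big), \tag{12}$$

$$I(W;Y\mid S)\le n\Lambda\Big(\big(P_1+P_2+2\sqrt{\bar\beta_1\bar\beta_2P_1P_2}\,\big)/N\Big). \tag{13}$$

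*Proof of Lemma 1:* Put $\mu_i:=\mathbb E[X_i\mid G]$ and $\xi_i:=X_i-\mu_i$. Define $\beta_i\in[0,1]$ by $\mathbb E|\xi_i|^2=n\beta_iP_i$, so that $\mathbb E|\mu_i|^2\le n\bar\beta_iP_i$. Conditional independence and the Cauchy–Schwarz inequality give

$$\mathbb E\langle\xi_1,\xi_2\rangle=0,\qquad \mathbb E\langle X_1,X_2\rangle=\mathbb E\langle\mu_1,\mu_2\rangle\le n\sqrt{\bar\beta_1\bar\beta_2P_1P_2}. \tag{14}$$

Take $\xi=\sum_{i\in J}\xi_i$ for (12), and $\xi=X_1+X_2$ for (13). In each case, $Y-(\xi+Z)$ is a function of the conditioning variables. Conditioning reduces entropy, and the white Gaussian law maximizes entropy for a given second moment. So the mutual information is at most

$$h(\xi+Z)-h(Z)\le n\Lambda\big(\mathbb E|\xi|^2/(nN)\big).$$

Now bound $\mathbb E|\xi|^2$ using (14). ∎

Apply the lemma with $K=W_0$ to a sequence of codes with vanishing error probability. By Fano's inequality, the left side of (12) is at least $n\sum_{i\in J}R_i-o(n)$, and that of (13) is at least $n(R_0+R_1+R_2)-o(n)$. Passing to a subsequence along which $(\beta_1,\beta_2)$ converges shows that the rates lie in (2).

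*Part II)* As in [9], the encoders cancel part of the interference. By continuity, we may assume $\tilde P_1,\tilde P_2>0$. Take the code of Part I for zero interference, powers $\tilde P_i$ and noise variance $\tilde N$. Denote its codewords by $x_i(W_0,W_i)$.

Encoder $i$ sends $x_i-\alpha_iS$. This is causal, and its expected energy is at most $n\tilde P_i+n\alpha_i^2P_S=nP_i$. The receiver sees $x_1+x_2$ plus $Z+(1-\alpha_1-\alpha_2)S$, which is white Gaussian noise of variance $\tilde N$, independent of the messages. The error probability therefore tends to zero. ■

### III-B) The MACCE

Let $\mathcal R_{\rm c}(P_1,P_2,N)$ denote the compact set

$$\bigcup_{0\le\beta_1,\beta_2\le1}\left\{\begin{array}{l}
0\le R_1\le\Lambda(\beta_1P_1/N)+C_{12}\\[2pt]
0\le R_2\le\Lambda(\beta_2P_2/N)+C_{21}\\[2pt]
R_1+R_2\le\Lambda\big((\beta_1P_1+\beta_2P_2)/N\big)+C_{12}+C_{21}\\[2pt]
R_1+R_2\le\Lambda\Big(\big(P_1+P_2+2\sqrt{\bar\beta_1\bar\beta_2P_1P_2}\,\big)/N\Big)
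\end{array}\right\}. \tag{15}$$

***Theorem 2 (Gaussian MACCE; [10], [9, Th. 4]):*** For the channel (1) with conferencing encoders:

**I)** If both encoders know $S$ non-causally, then the capacity region is $\mathcal R_{\rm c}(P_1,P_2,N)$, whatever the distribution of $S$.

**II)** Under the assumptions of Theorem 1, Part II, the capacity region contains $\mathcal R_{\rm c}(\tilde P_1,\tilde P_2,\tilde N)$.

***Remark:*** The definition of $\tilde P_i$ printed in [9, Th. 4] has $\alpha_i$ in place of $\alpha_i^2$. The proof there uses (3), and we read the statement accordingly.

***Proof of Theorem 2:***

*Achievability, Parts I and II)* We use Willems' reduction [2]. Put $r_1=\min(R_1,C_{12})$ and $r_2=\min(R_2,C_{21})$. Encoder $i$ sends a part of its message of rate $r_i$ to the other encoder. The two parts form a common message, so the rates become

$$(r_1+r_2,\ R_1-r_1,\ R_2-r_2).$$

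If $(R_1,R_2)$ satisfies (15), this triple satisfies (2) with the same $\beta_1,\beta_2$. The individual and total bounds are immediate. The bound on the sum of the private rates follows from the third line of (15) when both are positive, and from the individual bounds otherwise.

Now use the codes of Theorem 1. Their ensemble error bound holds for each message triple separately. Rounding the sizes of the message sets is therefore harmless after an arbitrarily small reduction of the rates.

*Converse, Part I)* Let $K$ be the transcript of the conference. A given transcript occurs exactly when each encoder's symbols agree with its own message and with the other encoder's earlier symbols. This is one condition on $W_1$ and one on $W_2$. Hence $W_1$ and $W_2$ are independent given $G=(K,S)$, and Lemma 1 applies.

Given $W_2$, the string sent by encoder 1 determines $K$, so $H(K\mid W_2)\le nC_{12}$. Likewise $H(K\mid W_1)\le nC_{21}$ and $H(K)\le n(C_{12}+C_{21})$. By Fano's inequality, the left side of (12) is at least

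$$H(W_J\mid W_{J^c},G)-o(n)=n\sum_{i\in J}R_i-H(K\mid W_{J^c})-o(n),$$

and that of (13) is at least $n(R_1+R_2)-o(n)$. Passing to a subsequence along which $(\beta_1,\beta_2)$ converges gives (15). ■

## IV. CONCLUSION

The capacity regions of the Gaussian MACCM and MACCE, with interference known non-causally to both encoders, have been derived from first principles. When the interference is divided among the three signal layers and the noise in proportion to their powers, it changes the metric (7) only by a constant. With translation-invariant bins, the dirty channel and the clean channel then have the same ensemble failure probability at every block length. One Gaussian integral bounds that probability, and a second-moment estimate supplies the converse.

## REFERENCES

[1] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, pp. 1037–1076, 1973.

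[2] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, pp. 441–445, 1983.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, pp. 439–441, 1983.

[4] A. S. Cohen and A. Lapidoth, "The Gaussian watermarking game," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[5] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[6] S. I. Gel'fand and M. S. Pinsker, "On Gaussian channels with random parameters," in *Proc. Int. Symp. Inf. Theory*, Tashkent, 1984, pp. 247–250.

[7] Y.-H. Kim, A. Sutivong, and S. Sigurjonsson, "Multiple user writing on dirty paper," in *Proc. IEEE ISIT*, 2004, p. 534.

[8] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," arXiv:0904.1892.

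[9] R. Khosravi-Farsani and F. Marvasti, "Multiple access channels with cooperative encoders and channel state information," arXiv:1009.6008.

[10] S. I. Bross, A. Lapidoth, and M. A. Wigger, "The Gaussian MAC with conferencing encoders," arXiv:0805.0516.

[11] S. I. Bross, A. Lapidoth, and M. Wigger, "Dirty-paper coding for the Gaussian multiaccess channel with conferencing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] V. Anantharam and F. Baccelli, "Information-theoretic capacity and error exponents of stationary point processes under random additive displacements," arXiv:1012.4924.

[13] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616.

[14] C. Ling and J.-C. Belfiore, "Achieving AWGN channel capacity with lattice Gaussian coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[15] A. Campello, D. Dadush, and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," arXiv:1707.06688.

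[16] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
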